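\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sq}{^{\otimes 2}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Robust Covariance Estimates Cannot Be Made\\ Positive Semidefinite Locally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust online covariance estimators often compute each entry from the two variables involved, and the resulting matrix can be indefinite. In this work, we prove that removing this defect requires global computation. Suppose that a small fixed fraction $\eta$ of the data of each pair among $p$ variables is corrupted. Let each entry of the estimate also use $k$ other variables and $b$ bits computed from the whole dataset. If $(k+1)(b+1)=o(p)$, there is a Gaussian graphical model of bounded degree on which, with probability tending to one, the estimate either misses the optimal entrywise error $O(\eta)$ or lies at entrywise distance $\Omega(\eta)$ from every positive semidefinite matrix. In the second case, the graphical lasso has no solution for small penalties. For sufficiently heavy tails, the obstruction persists when only a small constant error is required. In particular, for Cauchy data the minimax error of positive semidefinite entrywise estimators is of order $\min\{1,\eta p\}$, while dropping either restriction gives order $\eta$.
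\end{abstract}

\section{Introduction}
Many methods for learning the dependencies in a network, including the graphical lasso \cite{glasso}, take a covariance estimate as their input. When different sensors are corrupted at different times, almost every observation vector may contain a bad value, although most observations of any given pair are clean. It is then natural to estimate the matrix one entry at a time. This approach goes back to Gnanadesikan and Kettenring \cite{gk} and underlies the robust precision estimators in \cite{oc,tarr,lohtan}. Yao and Sundaram \cite{ys} used it to obtain an online algorithm.

However, a matrix assembled in this way need not be positive semidefinite (PSD). In \cite{ys}, this is handled by taking the sparsity penalty sufficiently large, and a lower bound on the eigenvalues of the iterates that is uniform in time is supported only by simulation. The known entrywise estimators that are PSD give up accuracy. The Gaussian rank correlation has unbounded influence \cite{boudt}. Correlations of bounded transforms are biased, and correcting the bias destroys semidefiniteness \cite{rr}. Other remedies include shrinkage and eigenvalue corrections \cite{rm}, orthogonalization \cite{mz}, and projection onto the PSD cone \cite{coco}. Most of these operate on the whole matrix, and so give up the simple updates that make the entrywise approach attractive for streams and sensor networks.

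The closest published obstruction that we know is Schoenberg's theorem \cite{schoenberg}: a continuous function that preserves semidefiniteness when applied to the entries of correlation matrices of all sizes is a power series with nonnegative coefficients. It explains why particular bias corrections fail, but it does not address general estimators or corruption. A different limitation of robust plug-in methods, concerning independence, is studied in \cite{nt}.

Motivated by this gap, we ask how indefinite a robust estimate must be, and how much global information is needed to repair it. We prove a lower bound for all estimators whose entries depend on a limited number of variables and a limited number of shared bits. It holds at every sample size and assumes no smoothness, equivariance, or consistency. The indefiniteness occurs on corrupted samples from a sparse model, and for Gaussian data its size matches the error of the best estimator up to a constant. For Cauchy data, we deduce that PSD entrywise estimators lose their accuracy at corruption level of order $1/p$. This is also the order of Maronna's classical breakdown bound for affine equivariant $M$-estimators \cite{maronna}.

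\section{Problem Definition}
Fix a tail index $\nu\in(0,\infty]$, $\nu\ne2$. Let $R=1$ if $\nu=\infty$, and let $R=(\nu/\chi^2_\nu)^{1/2}$ otherwise. For a nonsingular correlation matrix $S$, let $P_S$ be the law of $RG$, where $G\sim\mathcal N(0,S)$ is independent of $R$. This is a Gaussian or multivariate $t$ law, and $\nu=1$ is the Cauchy case. We write $P_\rho$ for the bivariate law with correlation parameter $\rho$.

Under a \emph{nominal law}, the variables $x_1,\dots,x_p$ are partitioned into independent blocks, each with a law of the form $P_S$. A single block is allowed. The target $S^*$ is the resulting block diagonal matrix, and the graph is the off-diagonal support of $(S^*)^{-1}$. For $\nu=\infty$, the nominal law is simply $\mathcal N(0,S^*)$.

One independent observation is generated at each time step, and an adversary may replace its values. As in \cite{ys}, the stream is \emph{$\eta$-corrupted} if, for every $t\ge t_0$ and every pair of variables, at most $\eta t$ of the first $t$ observations of that pair are altered. We assume $t_0\ge24\eta^{-1}\log(1/\eta)$ and denote the received values by $\tilde x_{i,t}$. The adversaries in our lower bounds are causal, meaning that they do not see future observations.

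A symmetric estimate $\hat S_t$ is \emph{$(k,b)$-local} if it has the following form.
\begin{itemize}
\item A message of $b$ bits is computed, in any way, from all data received up to time $t$.
\item Entry $(i,j)$ is any function of the message and of the complete histories of the variables in $\{i,j\}\cup N_{ij}$. Here $N_{ij}=N_{ji}$ is a fixed set of at most $k$ other variables.
\end{itemize}
The functions may depend on $i,j,p,t,\eta,\nu$ and on a shared random seed. This is a version of Valiant's common bits model \cite{valiant}. It covers algorithms that exchange data within bounded neighborhoods. It also covers thresholding, shrinkage, and diagonal shifts whose parameters are tuned on the whole dataset and described by $b$ bits. We call a $(0,0)$-local estimator \emph{entrywise}. The trimmed inner product of \cite{ys} is an example.

Our objective is to determine when such an estimate can be both nearly PSD and accurate in the norm $\|A\|_{\max}=\max_{ij}|A_{ij}|$. Throughout, $c$ and $C$ are positive constants that depend only on $\nu$, and $\asymp$ denotes equality up to such constants.

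\section{Background}
Given $\hat S_t$ and a penalty $\lambda\ge0$, the graphical lasso is
\begin{equation}\label{eq:gl}
\min_{\theta\succ0}\ -\log\det\theta+\trace(\hat S_t\theta)+\lambda\sum_{i,j}|\theta_{ij}|.
\end{equation}
Its dual maximizes $\log\det\Gamma$ over $\Gamma\succ0$ subject to
\begin{equation}\label{eq:box}
\|\Gamma-\hat S_t\|_{\max}\le\lambda.
\end{equation}
The online algorithm O-GAMA in \cite{ys}, which builds on \cite{dalal}, takes one projected gradient step on the dual per observation. Its iterate $\Gamma_t$ always satisfies \eqref{eq:box}. Its convergence guarantee assumes that $\Gamma_t\succeq aI$ for some $a>0$ and all $t$.

We will also use Mehler's formula. Let $H_\ell$ be the orthonormal Hermite polynomials for the standard normal density $\varphi$. For $|s|<1$, the density of $\mathcal N(sz,1-s^2)$ at $x$ is
\begin{equation}\label{eq:mehler}
\varphi(x)\sum_{\ell\ge0}s^\ell H_\ell(z)H_\ell(x).
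\end{equation}

\section{Online Benchmark Estimators}
In this section, we recall the standard estimators that match our lower bounds.

\subsection{Entrywise Estimators}
The \emph{sine estimator} has unit diagonal and off-diagonal entries
\[
\hat S^{\sin}_{ij,t}=\sin\Big(\frac{\pi}{2t}\sum_{s=1}^t\sign(\tilde x_{i,s}\tilde x_{j,s})\Big).
\]
For $\nu>2$, choose $\tau$ with $\Prob(|x_1|>\tau)=\eta$, and let $\psi$ clip its argument to $[-\tau,\tau]$. The \emph{clipped estimator} is
\[
\hat S^{\rm clip}_{ij,t}=\frac{1}{t\,\E R^2}\sum_{s=1}^t\psi(\tilde x_{i,s})\psi(\tilde x_{j,s}).
\]
Both require one running average per entry. The second is always PSD.

\subsection{Global Repair}
The \emph{projected estimator} $\hat S^{\rm proj}_t$ is a PSD matrix nearest to $\hat S^{\sin}_t$ in $\|\cdot\|_{\max}$, using the projection in \cite{coco}. Each of its entries may depend on all the variables.

\section{Theoretical Analysis}
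In this section, we state the lower bound, show in which respects it is sharp, and apply it to precision estimation. All proofs are in the Appendix.

\subsection{Robust Covariance}
For a target error $\delta\ge\eta$, define an accuracy threshold $\omega$ and an indefiniteness level $\gamma$ as follows:
\[
\begin{array}{c|c|c}
 & \omega & \gamma\\ \hline
\nu=\infty & \eta\log(1/\eta) & \eta\\
2<\nu<\infty & \eta^{1-2/\nu} & \eta(\eta/\delta)^{\nu/2-1}\\
0<\nu<2 & 1 & \eta
\end{array}
\]
The main step concerns a single block of $q$ variables.

\begin{lemma}\label{lem:block}
There are $c_0,C_0>0$, depending only on $\nu$, with the following property. Suppose that
\begin{equation}\label{eq:range}
\eta<c_0,\qquad \eta\le\delta\le c_0\omega,\qquad q\ge C_0\delta/\gamma.
\end{equation}
Then there is a distribution $\Pi$ over pairs $(S,Q)$, where $Q$ is a law on $\mathbb R^q$ within total variation distance $\eta/4$ of $P_S$, for which the following holds. If $(S,Q)\sim\Pi$ and any entrywise estimator $\hat S$ is applied to any fixed number of independent samples from $Q$, then with probability at least $2c_0\gamma/\delta$,
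\begin{equation}\label{eq:fail}
\|\hat S-S\|_{\max}>\delta\quad\text{or}\quad\lambda_{\min}(\hat S)<-c_0\gamma q.
\end{equation}
\end{lemma}

The corruption model allows different blocks to be attacked independently. This leads to our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}. Let $n=\lfloor p/q\rfloor$ if $k=0$, and $n=\lfloor p/(4kq^3)\rfloor$ if $k\ge1$. For every $t$ and every $(k,b)$-local estimator $\hat S_t$, there are a nominal law with blocks of size at most $q$ and a causal $\eta$-corruption such that, with probability at least
\[
1-2^b(1-c_0\gamma/\delta)^n,
\]
one of the following holds:
\begin{enumerate}
\item[(i)] $\|\hat S_t-S^*\|_{\max}>\delta$;
\item[(ii)] some $q\times q$ principal submatrix of $\hat S_t$ has an eigenvalue below $-c_0\gamma q$.
\end{enumerate}
In case (ii), $\|\hat S_t-\Gamma\|_{\max}>c_0\gamma$ for every $\Gamma\succeq0$.
\end{theorem}

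For example, take $\delta=A\eta$ for any fixed $A\ge1$, and let $\eta$ be small. Then $\gamma$ is of order $\eta$, and $q$ can be a constant depending only on $A$ and $\nu$, so the graph has bounded degree. The probability in the theorem tends to one whenever $(k+1)(b+1)=o(p)$. For $\nu<2$ and fixed small $\eta$, the same conclusion holds with the constant error $\delta=c_0$ and degree $O(1/\eta)$.

The following routine bounds provide the comparison.

\begin{theorem}\label{thm:upper}
Let $\eta\le1/2$ and $t\ge\max\{t_0,6\eta^{-2}\log(p/\eta)\}$. For every nominal law and $\eta$-corruption, each of the following holds with probability at least $1-\eta^2$:
\begin{align*}
\|\hat S^{\sin}_t-S^*\|_{\max}&\le5\eta,\\
\|\hat S^{\rm proj}_t-S^*\|_{\max}&\le10\eta,\\
\|\hat S^{\rm clip}_t-S^*\|_{\max}&\le C\omega\qquad(\nu>2).
\end{align*}
\end{theorem}

These bounds show that Theorem \ref{thm:main} is sharp in three respects. First, the sine estimator is within $5\eta$ of the PSD cone. For Gaussian data and for $\nu<2$, no estimator that is sufficiently local and has error at most $c_0\omega$ improves this distance by more than a constant factor.

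Second, the threshold $\omega$ has the right order. Error $C\omega$ is attained by a PSD entrywise estimator, namely $\hat S^{\rm clip}_t$ for $\nu>2$ and the identity matrix for $\nu<2$.

Third, the amount of global information is nearly right. Fix $\eta$ and $\delta\ge20\eta$ satisfying \eqref{eq:range}. With $b=0$, the theorem requires $k=\Omega(p)$, and projection uses $k=p-2$. With $k=0$, it requires $b=\Omega(p)$, and $O(p\log p)$ bits suffice. Indeed, one can write $\hat S^{\rm proj}_t$ as a Gram matrix, reduce its vectors to dimension $O(\delta^{-2}\log p)$ by \cite{jl}, and broadcast their nearest points in a $c\delta$-net.

We next specialize to entrywise estimators. Let $\delta^*$ be the infimum of all $\delta$ for which some entrywise estimator is both PSD and within $\delta$ of $S^*$ with probability at least $1-\eta^2$, under every nominal law and $\eta$-corruption. Semidefiniteness is not required on other inputs.

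\begin{corollary}\label{cor:minimax}
Let $p\ge2$ and $\eta<c_0$, and let $t$ be as in Theorem \ref{thm:upper}. Then
\[
\delta^*\asymp
\begin{cases}
\min\{1,\eta p\}, & 0<\nu<2,\\
\eta^{1-2/\nu}, & 2<\nu<\infty,\ p\ge1/\eta,\\
\eta\min\{p,\log(1/\eta)\}, & \nu=\infty.
\end{cases}
\]
The same rates hold if only single-block laws are allowed.
\end{corollary}

Thus, for multivariate Cauchy data, corruption of order $1/p$ forces a constant error on every PSD entrywise estimator. Below that level, adding a multiple of the identity to the sine estimator is optimal.

\subsection{Robust Sparse Precision Matrix}
\begin{corollary}\label{cor:glasso}
In case (ii) of Theorem \ref{thm:main}, for every $\lambda\le c_0\gamma$, problem \eqref{eq:gl} is unbounded below and every symmetric matrix satisfying \eqref{eq:box} has a negative eigenvalue. Conversely, \eqref{eq:gl} has a minimizer whenever $\lambda\ge\|\hat S_t-S^*\|_{\max}$.
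\end{corollary}

Consequently, with a local estimator of optimal accuracy, a penalty of order $\eta$ is necessary and sufficient to guarantee that the graphical lasso exists, however long the stream is. For smaller penalties, the eigenvalue assumption of O-GAMA fails on these instances for every choice of step sizes and initialization. This does not conflict with the $O(\sqrt\eta)$ covariance guarantee in \cite{ys}, which lies above the Gaussian threshold $\omega$.

\section{Conclusion and Future Work}
We showed that an accurate robust covariance estimate cannot be made PSD using few variables per entry and few shared bits, and we quantified the indefiniteness that remains. The constants are not optimized. The hard instances have eigenvalues of order $\delta$ or smaller, and the theorem makes no claim about well-conditioned models. We leave open the case $\nu=2$, the value of $\delta^*$ for $2<\nu<\infty$ and $p<1/\eta$, and the exact trade-off between $k$ and $b$.

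\appendix
\subsection{Proof of Lemma \ref{lem:block}}
An entrywise estimator assigns a mean value to each bivariate law. We show that approximate semidefiniteness forces this value to grow faster with $\rho$ on $[1/4,1/2]$ than on $[0,1/4]$. Accuracy forces both average slopes to be close to one, and the two requirements conflict. Steps 2 and 3 can be viewed as a quantitative form, for functions of laws, of the first two positivity conditions in \cite{schoenberg}.

We take $c_0\le1/2$ and $C_0\ge30$, so that $\delta<1$ and $q\ge30$. The other constants below do not depend on $c_0$ or $C_0$.

\medskip\noindent\textbf{Step 1: Reduction to bivariate laws.}
For a bivariate law $\mathcal L$, let $s(\mathcal L)=\sin(\frac\pi2\E_{\mathcal L}\sign(xy))$. Sheppard's formula $\E_{P_\rho}\sign(xy)=\frac2\pi\arcsin\rho$ shows that $|s(\mathcal L)-\rho|\le\pi\eta/4\le\delta$ whenever $d_{\rm TV}(\mathcal L,P_\rho)\le\eta/4$.

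When the pair $(x_i,x_j)$ is sampled from $\mathcal L$, clip $\hat S_{ij}$ to $[s(\mathcal L)-2\delta,s(\mathcal L)+2\delta]$. Clip diagonal entries to $[1-2\delta,1+2\delta]$. Let $T(\mathcal L)$ be the expectation of the clipped entry, averaged over ordered pairs $i\ne j$. This is well defined because the estimator is entrywise. It is continuous in total variation and unchanged when the two coordinates are swapped. Moreover,
\begin{equation}\label{eq:acc}
|T(\mathcal L)-\rho|\le3\delta\quad\text{if }d_{\rm TV}(\mathcal L,P_\rho)\le\eta/4.
\end{equation}

Consider a pair $(S,Q)$ with $d_{\rm TV}(Q,P_S)\le\eta/4$, and relabel its variables uniformly at random. Let $\alpha(S,Q)$ be the probability of \eqref{eq:fail}. Let $\bar S$ be the expected clipped estimate, with the original labels restored. Its off-diagonal entries are $T(Q_{ij})$, where $Q_{ij}$ are the bivariate marginals.

The clipped estimate is always within $3\delta$ of $S$, so its eigenvalues are at least $-3\delta q$. When \eqref{eq:fail} does not occur, clipping changes nothing. Hence
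\begin{equation}\label{eq:mean}
\|\bar S-S\|_{\max}\le3\delta,\qquad \bar S\succeq-q(c_0\gamma+3\delta\alpha)I.
\end{equation}
Define
\begin{equation}\label{eq:eps}
\varepsilon(S,Q)=\delta/q+c_0\gamma+\delta\,\alpha(S,Q).
\end{equation}

\medskip\noindent\textbf{Step 2: Replication.}
A \emph{group} consists of at most eight variables
\[
Y^i=R\big(\langle v_i,Z\rangle+\langle u_i,\xi\rangle\big)
\]
and their corrupted versions $\tilde Y^i$. Here $Z$ and $\xi$ are standard normal in $\mathbb R^2$, the variables $R,Z,\xi$ are independent, $|v_i|^2+|u_i|^2=1$, and $u_i\ne0$.

Each $\tilde Y^i$ is a function of \emph{shared} randomness, which includes $R$ and $Z$, and of independent \emph{private} randomness, which consists of $\xi$ and an independent seed for variable $i$. We require that $\tilde Y^i=Y^i$ for all $i$ outside an event of the shared randomness of probability at most $\eta/4$.

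The \emph{cross law} $\mathcal L_{ij}$ is the law of $(\tilde Y^i,\tilde Y^j)$ when the two use the same shared randomness and independent private randomness. This includes the case $i=j$.

\begin{lemma}\label{lem:rep}
Each group determines a pair $(S,Q)$ such that, whenever $\sum_iw_iY^i=0$,
\[
\sum_{i,j}w_iw_jT(\mathcal L_{ij})\ge-C|w|^2\varepsilon(S,Q).
\]
\end{lemma}

\emph{Proof.} Take $N=\lfloor q/8\rfloor$ copies of the group, with common shared randomness and independent private randomness. Within each copy, replace $\xi$ in variable $i$ by $\sqrt{1-\delta}\,\xi+\sqrt\delta\,\xi^{(i)}$, where the $\xi^{(i)}$ are fresh standard normal vectors. This does not affect the cross laws. Fill the remaining coordinates with independent standard normals multiplied by $R$. The clean law is $P_S$ with $S$ nonsingular, and the corrupted law $Q$ is within $\eta/4$ of it.

Test $\bar S$ on the vector that equals $w$ on each copy and zero elsewhere. Within a copy, the quadratic form of $S$ is at most $\delta|w|^2$, so that of $\bar S$ is at most $25\delta|w|^2$. If $X$ is the sum in the lemma, \eqref{eq:mean} gives
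\[
25\delta|w|^2+(N-1)X\ge-q(c_0\gamma+3\delta\alpha)|w|^2.
\]
Since $N-1\ge q/16$, the claim follows. \hfill$\square$

\emph{Convention.} Below, we add and integrate instances of Lemma \ref{lem:rep} with nonnegative weights. Including the factors $|w|^2$, the total weight is always at most $C$. The groups and weights depend only on $\nu,\eta,\delta$, and never on the estimator. We write $C\varepsilon$ for the accumulated error terms. In the final inequality, $\varepsilon$ is therefore the average of \eqref{eq:eps} under a fixed distribution. That distribution, followed by uniform relabeling, is $\Pi$. Our goal is to show that $\varepsilon\ge c\gamma$.

\medskip\noindent\textbf{Step 3: Two monotonicity properties.}
For a signed measure $\sigma$, write $\sigma\sq=\sigma\otimes\sigma$, and let $\|\sigma\|$ be the total mass of $|\sigma|$. A \emph{kernel} is a measure on $\mathbb R^2$ given in the form
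\[
U=\int\sigma_y\sq\,m(dy),\qquad\sigma_y(\mathbb R)=0,
\]
with $m\ge0$ and $\cost(U):=\int\|\sigma_y\|^2m(dy)<\infty$.

A \emph{background} is a finite measure $M=\int\mu_y\sq m(dy)$ with $\mu_y\ge0$. It \emph{carries} $U$ if the two have representations with the same $m$ and with $|\sigma_y|\le\mu_y$. The background $[U]=\int|\sigma_y|\sq m(dy)$ has mass $\cost(U)$ and carries $sU$ for $0\le s\le1$. Every background carries zero, and sums of backgrounds carry the corresponding sums of kernels.

For a fixed background $M$ with $\|M\|\le\eta/8$, define
\[
F(\rho,U)=T\Big(\frac{P_\rho+M+U}{1+\|M\|}\Big)
\]
whenever the argument is a probability law. If $M$ carries $U$, then $M+U\ge0$, and \eqref{eq:acc} gives $|F(\rho,U)-\rho|\le3\delta$.

\begin{lemma}\label{lem:mono}
Let $M=M_1+M_2$, where $M_1$ carries $U$ and $M_2$ carries $W$. For $0\le\rho\le\rho'<1$,
\begin{equation}\label{eq:mono}
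F(\rho',U+W)-F(\rho',U)\ge-C\varepsilon,
\end{equation}
and
\begin{multline}\label{eq:super}
F(\rho',U+W)-F(\rho',U)\\
\ge F(\rho,W)-F(\rho,0)-C\varepsilon.
\end{multline}
\end{lemma}

\emph{Proof.} We use the following \emph{replacement attack}. With probability $\|M\|/(1+\|M\|)$, discard the clean observation. Draw a shared index $y$ from the combined representations of $M_1$ and $M_2$, with probability proportional to $\|\mu_y\|^2m(dy)$, and draw a shared fair sign $s$.

Each variable may be designated as \emph{informed} of $U$, of $W$, of both, or of neither. A variable informed of the kernel to which $y$ belongs is drawn privately from $(\mu_y+s\sigma_y)/\|\mu_y\|$. Any other variable is drawn privately from $\mu_y/\|\mu_y\|$. Averaging over $s$ shows that a cross law $\mathcal L$ becomes $(\mathcal L+M+V)/(1+\|M\|)$, where $V$ is the sum of the kernels of which both variables are informed.

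Take four variables indexed by $(i,j)\in\{0,1\}^2$. Their clean values depend only on $i$, with $v_0=(\sqrt\rho,0)$ and $v_1=(\sqrt\rho,\sqrt{\rho'-\rho})$. Variable $(i,j)$ is informed of $U$ if $i=1$, and of $W$ if $j=1$. Put $\rho_0=\rho$ and $\rho_1=\rho'$. The value of $T$ at the cross law of $(i,j)$ and $(i',j')$ is
\[
F\big(\rho_{i\wedge i'},(i\wedge i')U+(j\wedge j')W\big).
\]
Lemma \ref{lem:rep} with weights $(-1)^{i+j}$ gives \eqref{eq:super}. Keeping only the two weights with $i=1$ gives \eqref{eq:mono}. \hfill$\square$

\medskip\noindent\textbf{Step 4: Comparison of slopes.}
Let $a_{\ell,r}$ be the signed measure with density $r^{-1}H_\ell(x/r)\varphi(x/r)$. Then $\|a_{\ell,r}\|\le1$, and $a_{\ell,r}(\mathbb R)=0$ for $\ell\ge1$. By \eqref{eq:mehler},
\[
P_\rho=\sum_{\ell\ge0}\rho^\ell A_\ell,\qquad A_\ell=\E\,a_{\ell,R}\sq.
\]
For $\ell\ge1$, $A_\ell$ is a kernel of cost at most one. Put $\bar A=\sum_{\ell\ge2}4^{-\ell}A_\ell$.

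Write $U\sqsubseteq V$ if $V-U$ can be represented as a kernel of cost at most $4\cost(V)$. This relation is preserved by sums, by mixtures, and by adding a kernel to $V$. We need a Cauchy--Schwarz inequality for it. If $a=a'+\int g_y\sigma_y\,m(dy)$, where the signed measures all have mass zero, then
\begin{equation}\label{eq:cs}
a\sq\sqsubseteq2(a')\sq+2\Big(\int g^2dm\Big)\int\sigma_y\sq\,m(dy).
\end{equation}
To see this, let $s=\int g^2dm>0$. Multiply $m$ by $2s$, divide $g$ by $2s$, and adjoin an atom of mass $2$ with $\sigma=a'$ and $g=1/2$. Now $a=\int g\sigma\,dm$ and $\int g^2dm=1$, and the right side of \eqref{eq:cs} is $V=\int\sigma\sq dm$. We have $V-a\sq=\int(\sigma-ga)\sq dm$ and $\|a\|^2\le\cost(V)$, which proves \eqref{eq:cs}.

We also need an averaging identity. Let $I=[x,x+1/4]$, and suppose that $|f(\rho)-\rho|\le3\delta$ at all the arguments involved. The integral $\int_I[f(\rho+s)-f(\rho)]d\rho$ equals $\int_0^s[f(x+1/4+u)-f(x+u)]du$. Therefore
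\begin{equation}\label{eq:tele}
\Big|\int_I[f(\rho+s)-f(\rho)]\,d\rho-\frac s4\Big|\le6\delta|s|.
\end{equation}

\begin{lemma}\label{lem:comp}
Suppose that $A_1\sqsubseteq E+K\bar A$, where $K\ge1$ and $E$ is a kernel of cost at most $C$. Let $\beta=1/(4K)$ and $0<h\le1/50$. There is a background $M_0$ of mass at most $Ch$ that carries $\beta hE$ and has the following property. If $M'$ is a background and $M=M_0+M'$ has mass at most $\eta/8$, then
\begin{equation}\label{eq:comp}
\beta h/4\le14h\delta+\mathcal I+C\varepsilon,
\end{equation}
where $\mathcal I=\int_{1/4+h}^{1/2+h}[F(\rho,\beta hE)-F(\rho,0)]\,d\rho$.
\end{lemma}

\emph{Proof.} The kernel $J=E+K\bar A-A_1$ has cost at most $CK$. Set
\[
M_0=2h\sum_{\ell\ge1}\ell(0.6)^{\ell-1}[A_\ell]+\beta h[J]+\beta h[E].
\]
For $\rho\in[0,1/4]$, let $\rho'=\rho+1/4$, and define
\[
d_\ell=(\rho+(1+\beta)h)^\ell-\rho^\ell,\quad d'_\ell=(\rho'+h)^\ell-(\rho')^\ell.
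\]
Let $D=\sum_{\ell\ge1}d_\ell A_\ell$ and $D'=\sum_{\ell\ge1}d'_\ell A_\ell$. Since $\rho+2h\le0.6\rho'$ and $1+\beta\le5/4$, for $\ell\ge2$ we have
\[
d_\ell\le\tfrac34\ell h(\rho')^{\ell-1},\qquad d'_\ell\ge\ell h(\rho')^{\ell-1}.
\]
Thus $d'_\ell-d_\ell\ge h4^{-\ell}$. It follows that
\[
W=\beta hJ+\sum_{\ell\ge2}\big(d'_\ell-d_\ell-\beta Kh4^{-\ell}\big)A_\ell
\]
is a kernel. Substituting the definition of $J$ gives $D+W=D'+\beta hE$.

Both $d_\ell$ and $d'_\ell$ are at most $2h\ell(0.6)^{\ell-1}$. Hence $M$ splits into backgrounds carrying $D$ and $W$, and it also carries $D'+\beta hE$. Put $f(\rho)=F(\rho,0)$. Applying \eqref{eq:mono}, and then \eqref{eq:super} with $U=0$, gives
\begin{align*}
&f(\rho+(1+\beta)h)-f(\rho)=F(\rho,D)-f(\rho)\\
&\quad\le F(\rho,D'+\beta hE)-f(\rho)+C\varepsilon\\
&\quad\le F(\rho',D'+\beta hE)-f(\rho')+C\varepsilon\\
&\quad=F(\rho'+h,\beta hE)-f(\rho')+C\varepsilon.
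\end{align*}
Add and subtract $f(\rho'+h)$, and integrate over $\rho\in[0,1/4]$. By \eqref{eq:tele},
\[
(1+\beta)h(\tfrac14-6\delta)\le h(\tfrac14+6\delta)+\mathcal I+C\varepsilon.
\]
This implies \eqref{eq:comp}. \hfill$\square$

In each case below, $\|M'\|\le Ch$. We fix $h=c_1\eta$, where $c_1\le1/50$ depends only on $\nu$ and is small enough that $\|M\|\le\eta/8$.

\medskip\noindent\textbf{Step 5: Finite $\nu$.}
The estimates in this step are versions of Hardy's inequality. The density of $R$ is $f_R(r)\propto r^{-\nu-1}e^{-\nu/(2r^2)}$. Differentiating densities gives
\begin{equation}\label{eq:deriv}
\frac{d}{dr}\frac{a_{1,r}}{r}=\sqrt6\,\frac{a_{3,r}}{r^2}.
\end{equation}

\emph{Case $\nu<2$.} Let $s=1-\nu/2$. By \eqref{eq:deriv},
\[
a_{1,R}=-\sqrt6R\int_R^\infty a_{3,r}r^{-2}dr.
\]
Applying \eqref{eq:cs} with $m(dr)=r^{s-3}dr$ on $[R,\infty)$ gives
\[
a_{1,R}\sq\sqsubseteq\frac{12}{s}R^{2-s}\int_R^\infty a_{3,r}\sq\,r^{s-3}dr.
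\]
Since $e^{-\nu/(2r^2)}$ is increasing, $\E[R^{2-s};R\le r]\le r^{3-s}f_R(r)/s$. Averaging over $R$ yields $A_1\sqsubseteq12s^{-2}A_3$. Lemma \ref{lem:comp} therefore applies with $E=0$, $K=768/s^2$, and $M'=0$. Here $\mathcal I=0$ and $\delta\le c_0$. For small $c_0$, \eqref{eq:comp} gives $\varepsilon\ge c\eta=c\gamma$.

\emph{Case $2<\nu<\infty$.} Let $\tau^2=12\delta/h\ge1$. For $R\le\tau$,
\[
a_{1,R}=\frac R\tau a_{1,\tau}-\sqrt6R\int_R^\tau a_{3,r}r^{-2}dr.
\]
Apply \eqref{eq:cs} with $m(dr)=f_R(r)dr$, and average over $R$. We obtain $A_1\sqsubseteq E+K'A_3$, where
\begin{align*}
E&=2\tau^{-2}\E[R^2;R\le\tau]\,a_{1,\tau}\sq+\E[a_{1,R}\sq;R>\tau],\\
K'&=12\int_0^\tau\frac{\E[R^2;R\le r]}{r^4f_R(r)}\,dr.
\end{align*}
We have $\cost(E)\le2\E R^2/\tau^2$. The integrand is $O(r)$ at zero, by l'H\^opital's rule, and is $O(r^{\nu-3})$ at infinity. We can thus take $K=C\tau^{\nu-2}$, which gives $\beta h\asymp\gamma$.

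Let $N=\lceil\tau^2/\beta\rceil$ and $M'=N\beta h[E]$, whose mass is at most $Ch$. Use \eqref{eq:super} with $\rho'=\rho$, $W=\beta hE$, and $U=jW$. Averaging over $j=0,\dots,N-1$ gives
\begin{align*}
F(\rho,W)-F(\rho,0)&\le\frac{F(\rho,NW)-F(\rho,0)}{N}+C\varepsilon\\
&\le6\delta/N+C\varepsilon\le\beta h/2+C\varepsilon.
\end{align*}
Hence $\mathcal I\le\beta h/8+C\varepsilon$. Also, $\beta/\delta\asymp(\omega/\delta)^{\nu/2}\ge c_0^{-\nu/2}$. For small $c_0$, we therefore have $14h\delta\le\beta h/16$, and \eqref{eq:comp} gives $\varepsilon\ge c\gamma$.

\medskip\noindent\textbf{Step 6: The Gaussian case.}
Here $R=1$, and we write $a_\ell=a_{\ell,1}$. Set $K=10e^4$ and $\beta=1/(4K)$. For small $\eta$, we can choose $L\ge2$ so that the event
\[
\mathcal T=\{L\le|Z_2|\le2L\}
\]
has probability $8\beta h$, which is at most $\eta/8$. Put $\kappa=1/(2L)$. Since $\Prob(\mathcal T)\ge2\varphi(L+1)$, we have $\kappa^2\le C/\log(1/\eta)$.

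For $0\le r\le0.52$, define
\begin{gather*}
n_r^\pm=\mathcal N(\sqrt rZ_1\pm\kappa Z_2,\,1-r-\kappa^2),\\
\sigma_r=\tfrac12(n_r^+-n_r^-),\qquad B_r=\E[\sigma_r\sq;\mathcal T].
\end{gather*}

\emph{Choice of $E$.} By \eqref{eq:mehler}, $\sigma_0=\sum_{\ell\text{ odd}}\kappa^\ell H_\ell(Z_2)a_\ell$. On $\mathcal T$, we have $1/2\le|\kappa Z_2|\le1$. Hence
\[
a_1=\frac{\sigma_0}{\kappa Z_2}+\sum_{\ell\ge2}g_\ell a_\ell,
\]
with coefficients satisfying
\[
\sum_{\ell\ge2}4^\ell g_\ell^2\le4\sum_{\ell\ge0}L^{-2\ell}H_\ell(Z_2)^2\le5e^4.
\]
The last bound uses $\sum_\ell s^\ell H_\ell(z)^2=(1-s^2)^{-1/2}e^{sz^2/(1+s)}$, which is \eqref{eq:mehler} at $x=z$. Applying \eqref{eq:cs} with $m(\{\ell\})=4^{-\ell}$ gives $A_1\sqsubseteq8\sigma_0\sq+K\bar A$. Averaging conditionally on $\mathcal T$ shows that Lemma \ref{lem:comp} applies with $E=8B_0/\Prob(\mathcal T)$. Thus $\cost(E)\le8$ and $\beta hE=B_0$.

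\emph{Choice of $M'$.} Since $\E[\sigma_r\mid Z_2]=\sigma_0$,
\[
B_r-B_0=\E[(\sigma_r-\sigma_0)\sq;\mathcal T].
\]
Let $\mu$ be the standard Cauchy law. A normal law with mean $y$ and variance in $[0.4,1]$ is at most $C(1+y^2)\mu$. On $\mathcal T$, it follows that $|\sigma_r-\sigma_0|\le C(1+Z_1^2)\mu$. Therefore a single background $M'=C\Prob(\mathcal T)\mu\sq$ carries $B_r-B_0$ for every $r$.

\emph{An attack on the tail.} It remains to bound $\mathcal I$. Fix
\[
r\in I=[\tfrac14+h-\kappa^2,\tfrac12+h-\kappa^2]\subset[0,0.52].
\]
For $u\in\{\kappa,0,\frac12,-\frac12\}$, let
\[
Y^u=\sqrt rZ_1+uZ_2+\sqrt{\tfrac35-r}\,\xi_1+\sqrt{\tfrac25-u^2}\,\xi_2.
\]
Form a group with two versions of each $Y^u$, having the same clean value. The \emph{plain} version is left alone. In the \emph{scrambled} version, $Z_2$ is multiplied by a private fair sign when $\mathcal T$ occurs. Then apply an independent replacement attack, with every variable informed of $B_0$ only. The total probability of corruption is at most $\eta/4$.

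For two plain variables, the value of $T$ at the cross law is
\[
G_{uu'}=F(r+uu',B_0).
\]
By the symmetry of $Z_2$ and $\mathcal T$, scrambling either variable gives the same cross law as scrambling both. Call the corresponding value $G^\circ_{uu'}$, and let $\Delta=G-G^\circ$. By \eqref{eq:acc}, $\|\Delta\|_{\max}\le6\delta$. The row and column of $\Delta$ indexed by $0$ vanish, since scrambling does not change $Y^0$.

For $x\in\mathbb R^4$, put weights $x$ on the plain variables and $-x$ on the scrambled ones. Lemma \ref{lem:rep} gives
\begin{equation}\label{eq:delta}
x^T\Delta x\ge-C\varepsilon|x|^2.
\end{equation}

The vectors $(1,u,\sqrt{2/5-u^2})$ for $u=0,\pm\frac12$ form a basis of $\mathbb R^3$. The vector for $u=\kappa$ is within $C\kappa$ of that for $u=0$. There are thus weights, independent of $r$, with
\[
\sum_uw_uY^u=0,\quad w_\kappa=1,\quad|w_0|\le C,\quad|w_{\pm1/2}|\le C\kappa.
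\]
They satisfy $\sum_uw_u=\sum_uuw_u=0$. Placing them on the scrambled variables in Lemma \ref{lem:rep} gives $w^TG^\circ w\ge-C\varepsilon$.

Let $y$ be $w$ with its $\kappa$ coordinate set to zero. Then $y^T\Delta y\le C\kappa^2\delta$. By the parallelogram identity and \eqref{eq:delta},
\begin{align*}
\Delta_{\kappa\kappa}&=2w^T\Delta w+2y^T\Delta y-(w+y)^T\Delta(w+y)\\
&\le2w^TGw+C\kappa^2\delta+C\varepsilon.
\end{align*}
Since $\sum_uw_u=0$, we may subtract $F(r,B_0)$ from every entry of $G$ without changing $w^TGw$. Integrate over $r\in I$ using \eqref{eq:tele}. The main terms cancel because $\sum_uuw_u=0$, leaving
\[
\int_Iw^TGw\,dr\le6\delta\Big(\sum_u|uw_u|\Big)^2\le C\kappa^2\delta.
\]
Consequently,
\begin{equation}\label{eq:deltaint}
\int_I\Delta_{\kappa\kappa}\,dr\le C\kappa^2\delta+C\varepsilon.
\end{equation}

\emph{Bound on $\mathcal I$.} On $\mathcal T$, condition on $Z_1$ and $|Z_2|$. Before replacement, the cross law of two plain copies of $Y^\kappa$ is $\frac12[(n_r^+)\sq+(n_r^-)\sq]$. For two scrambled copies, it is $[\frac12(n_r^++n_r^-)]\sq$. The difference is $\sigma_r\sq$, so
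\[
G^\circ_{\kappa\kappa}=F(r+\kappa^2,B_0-B_r).
\]

Now take a group of two scrambled copies of $Y^\kappa$. In the replacement attack, let both be informed of $B_0$, which is carried by $M_0$. Let only the first be informed of $B_r-B_0$, which is carried by $M'$. At the cross law of the first with itself, $T$ equals $F(r+\kappa^2,0)$. At the other three cross laws, it equals $G^\circ_{\kappa\kappa}$. Lemma \ref{lem:rep} with weights $(1,-1)$ gives
\[
F(r+\kappa^2,0)\ge G^\circ_{\kappa\kappa}-C\varepsilon.
\]
The integrand of $\mathcal I$ at $\rho=r+\kappa^2$ is therefore at most $\Delta_{\kappa\kappa}+C\varepsilon$. Combining \eqref{eq:comp} and \eqref{eq:deltaint} yields
\[
\beta h/4\le14h\delta+C\kappa^2\delta+C\varepsilon.
\]
The left side is a fixed multiple of $\eta$. Since $\delta\le c_0\eta\log(1/\eta)$, the first two terms on the right total at most $Cc_0\eta$. For small $c_0$, we obtain $\varepsilon\ge c\eta=c\gamma$.

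\medskip\noindent\textbf{Step 7: Conclusion.}
In every case, there is $c_2>0$ such that, for all sufficiently small $c_0$,
\[
\delta/q+c_0\gamma+\delta\,\E_\Pi\alpha\ge c_2\gamma.
\]
Choose $C_0\ge3/c_2$ and $c_0\le c_2/6$. Then $\E_\Pi\alpha\ge2c_0\gamma/\delta$, which proves Lemma \ref{lem:block}.

\subsection{Proof of Theorem \ref{thm:main}}
We may assume that $n\ge1$.

\emph{Choice of blocks.} We find $n$ disjoint sets of $q$ variables such that, whenever $i$ and $j$ lie in the same set, $N_{ij}$ misses all $n$ sets. This is immediate for $k=0$.

For $k\ge1$, we use the probabilistic deletion method. Choose $2n$ disjoint sets of size $q$ uniformly at random. Call one \emph{spoiled} if, for some $i,j$ in it, $N_{ij}$ meets the union of the $2n$ sets. Given $i$ and $j$, any other variable lies in that union with probability at most $2nq/p$. Each set is therefore spoiled with probability at most $q^2k\cdot2nq/p\le1/2$. Some choice leaves at least $n$ sets unspoiled, and we keep $n$ of them.

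Give these sets independent pairs $(S,Q)\sim\Pi$. Make every remaining variable an uncorrupted block of size one.

\emph{The adversary.} In each block, independently, the adversary uses a maximal coupling to turn each observation from $P_S$ into one from $Q$. Each observation is altered with probability at most $\eta/4$. The adversary stops attacking a block permanently if an alteration at time $s$ would bring that block's count above $\eta\max\{s,t_0\}/2$. This attack is causal. Since a pair of variables meets at most two blocks, the stream is $\eta$-corrupted.

Let $V_s$ be the count for a block when the stopping rule is ignored. Then $2^{V_s}e^{-\eta s/4}$ is a nonnegative supermartingale starting at one. If stopping occurs, then $V_s>\eta s/2$ for some $s\ge t_0$, and the supermartingale exceeds $e^{\eta t_0/12}\ge\eta^{-2}$. By Ville's inequality, this has probability at most $\eta^2$.

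\emph{Independence and the message.} Condition on the estimator's seed and on all variables outside the $n$ blocks. Run the estimator with a fixed string in place of its message. On each block, it is now an entrywise function of that block's data alone.

The definitions and $\delta\le\omega$ imply that $\gamma/\delta\ge\eta$. By Lemma \ref{lem:block}, the event \eqref{eq:fail} therefore occurs on each block with probability at least
\[
2c_0\gamma/\delta-\eta^2\ge c_0\gamma/\delta.
\]
These events are independent, so the probability that none occurs is at most $(1-c_0\gamma/\delta)^n$. A union bound over the $2^b$ strings covers the message actually sent. This proves the probability bound on average over the pairs $(S,Q)$, and hence for some fixed choice of them.

Finally, in case (ii) there is a unit vector $v$ with at most $q$ nonzero entries such that $v^T\hat S_tv<-c_0\gamma q$. Since $\|v\|_1^2\le q$, every $\Gamma$ with $\|\Gamma-\hat S_t\|_{\max}\le c_0\gamma$ satisfies $v^T\Gamma v<0$.

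\subsection{Proof of Theorem \ref{thm:upper}}
Consider a function of a pair of variables with values in $[-B,B]$. By Hoeffding's inequality, its clean averages are within $\eta B$ of their expectations for all pairs, except with probability $2p^2e^{-t\eta^2/2}\le\eta^2$. Corruption changes each average by at most $2\eta B$.

For the sine estimator, $B=1$. Sheppard's formula, which also holds for variables in different blocks, bounds the error by $3\pi\eta/2\le5\eta$. Since $S^*\succeq0$, projection at most doubles the error.

For the clipped estimator, $B=\tau^2$, and
\[
\E|x_ix_j-\psi(x_i)\psi(x_j)|\le2\E[x_1^2;|x_1|>\tau].
\]
Also, $\eta\tau^2\le\E[x_1^2;|x_1|>\tau]$. Standard Gaussian and $t$ tail estimates bound this last expectation by $C\omega$.

\subsection{Proof of Corollary \ref{cor:minimax}}
On the first event in Theorem \ref{thm:upper}, $\hat S^{\sin}_t+5\eta pI$ is PSD and has error at most $10\eta p$. The clipped estimator and the identity matrix give the remaining upper bounds.

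For the lower bounds, we first show that $\delta^*\ge\eta/8$. Take a single block in which one correlation is $0$ or $\rho=\eta/4$, and all the others are zero. Conditioning on $R$ and using \eqref{eq:mehler} bounds the total variation distance between these two laws by $\rho/(2(1-\rho))\le\eta/4$. The adversary in the proof of Theorem \ref{thm:main} can therefore simulate one from the other, except with probability $\eta^2$. With positive probability, the estimated entry must be within $\delta$ of both $0$ and $\eta/4$, so $\delta\ge\eta/8$.

Next, take $\delta=c\min\{\omega,\eta p\}$ if $\nu=\infty$ or $\nu<2$, and $\delta=c\min\{\omega,\eta p^{2/\nu}\}$ otherwise. If $\delta<\eta$, the preceding bound suffices. If $\delta\ge\eta$ and $c$ is small, then \eqref{eq:range} holds with $q=p$. Theorem \ref{thm:main} with $k=b=0$ gives a single-block instance with failure probability at least $c_0\gamma/\delta\ge c_0\eta>\eta^2$. Hence $\delta^*\ge\delta$. For $2<\nu<\infty$ and $p\ge1/\eta$, we have $\eta p^{2/\nu}\ge\omega$, which gives the stated rate.

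\subsection{Proof of Corollary \ref{cor:glasso}}
The statement about \eqref{eq:box} is the last assertion of Theorem \ref{thm:main}. Let $v$ be the vector in its proof. At $\theta=I+svv^T$, $s>0$, the objective in \eqref{eq:gl} is at most
\[
\trace\hat S_t+\lambda p+s\big(v^T\hat S_tv+\lambda q\big).
\]
This tends to $-\infty$ as $s\to\infty$ when $\lambda\le c_0\gamma$.

Conversely, if $\lambda\ge\|\hat S_t-S^*\|_{\max}$, the objective is at least $-\log\det\theta+\trace(S^*\theta)$. Since $S^*\succ0$, this function has compact sublevel sets in the positive definite cone. The objective is continuous there, so its minimum is attained.

\end{document}
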